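# A sharp converse for quasi-Monte Carlo sampling of K-state Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix the number of uniform variables used per step, and suppose that a sequence of inputs gives consistent estimates for every Markov chain with at most $K\ge2$ states, Jordan measurable transitions, and a unique stationary distribution. We prove that $2K-2$ consecutive inputs must be equidistributed, as must $K$ inputs at any fixed lags. Neither number can be increased, and the sequence can have zero entropy. For chains with a home state we characterize the consistent sequences exactly. The same two numbers are sharp for the proposal variables of Metropolis–Hastings samplers. For whole periods of prime-modulus multiplicative congruential generators, two-state samplers already force complete uniform distribution.

Amitsur–Levitzki theorem | completely uniformly distributed | Markov chain Monte Carlo | polynomial identity | random number generator

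Markov chain Monte Carlo turns a stream of numbers in $[0,1]$ into the path of a Markov chain. Its quasi-Monte Carlo versions use a deterministic stream, so one needs to know which streams give correct answers. Owen and Tribble (1), building on Chentsov (2), showed that a completely uniformly distributed (CUD) stream can replace independent inputs in finite-state Metropolis–Hastings sampling with regular homogeneous proposals.

Both papers also prove a converse. Chentsov's uses one number per step and allows arbitrarily many states. That of Owen and Tribble uses two states and allows arbitrarily many numbers per step. In any given simulation both quantities are fixed. What remains of the converse then? Even a two-state chain depends on arbitrarily old inputs, so two states might force the CUD property. On the other hand, $K$ states store only $\log_2K$ bits.

We show that $K$ states force equidistribution of exactly $2K-2$ consecutive inputs. A $K$-state chain responds to its inputs through products of matrices of order $K-1$, and it cannot detect dependence that has the form of a polynomial identity for those matrices. The shortest such identity is that of Amitsur and Levitzki (3).

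*Background* fixes notation. *A Matrix Criterion* introduces the condition that replaces CUD, and *Consistency* proves it necessary and sufficient for samplers with a home state. *Forced Equidistribution* derives the sharp dimensions and the zero entropy example. *Metropolis–Hastings Samplers* treats the algorithm and the generators of ref. 1. *Illustration* works out a small case, and *Conclusions* lists what remains open.

Later work has concentrated on sufficient conditions, for triangular arrays (4), continuous state spaces (5), and discrepancy bounds (6). See ref. 7 for a recent account. We know of no earlier converse with both quantities bounded. For finite alphabets, normal sequences are characterized by automata of unbounded size (8, 9). Berg, Ordentlich, and Shayevitz (10) use linear algebra to find a nonuniform input distribution that one given small machine cannot detect. Our sequences must pass all $K$-state samplers at once.

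Several tools are borrowed. The staircase of matrix units, the alternating form of the Cayley–Hamilton theorem, and the polynomial growth of products of generic matrices are classical (11). Bogdanov and Wee (12) applied the absence of short matrix identities to identity testing. Our use of Carathéodory's theorem follows Tchakaloff's cubature theorem (13). Bounding the error on a window by its worst starting state is the method of refs. 1 and 2.

## Background

**Samplers.** Fix $d\ge1$, put $I=[0,1]^d$, and group the stream into inputs $w_i=(u_{d(i-1)+1},\dots,u_{di})\in I$. Throughout, $K\ge2$.

*Definition 1 (Sampler):* A sampler is a recursion $x_i=\phi(x_{i-1},w_i)$ on a finite set, such that each set $\{w:\phi(x,w)=y\}$ is Jordan measurable and the chain with independent uniform inputs has a unique stationary distribution $p$. As in ref. 1, it has a *home state* $\omega$ if there is a box $\mathcal B\subset I$ of positive volume with $\phi(x,w)=\omega$ for all $x$ and all $w\in\mathcal B$.

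*Definition 2 (K-consistent):* A sequence $(w_i)$ is consistent for a sampler if the empirical distribution of $x_1,\dots,x_n$ tends to $p$ for every $x_0$. It is $K$-consistent if this holds for every sampler with at most $K$ states.

The matrix of a sampler is $T(w)_{xy}=1_{\phi(x,w)=y}$, and its transition matrix is $P=\int T$. Distributions are row vectors. Let $\mathcal Z$ be the space of row vectors with sum zero. For $K$ states it has dimension $K-1$, and every stochastic matrix maps it into itself.

**Limit Processes.** Lags $i_1<\dots<i_m$ are *equidistributed* if the points $(w_{i+i_1},\dots,w_{i+i_m})$ are uniformly distributed in $I^m$. The sequence is *$m$-distributed* if this holds for $m$ consecutive lags. The stream is CUD exactly when $(w_i)$ is $m$-distributed for every $m$.

Every sequence of sample sizes $n\to\infty$ has a subsequence along which the empirical distributions of the windows $(w_{i+1},\dots,w_{i+m})$ converge weakly for all $m$. The limits are the marginals of a stationary process $(W_i)_{i\in\mathbb Z}$, which we call a *limit process*. Lags are equidistributed exactly when the corresponding $W_i$ are independent and uniform in every limit process.

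Suppose that $W_0$ is uniform. Then $W$ almost surely avoids the discontinuities of any given sampler, so window averages also converge for functions of finitely many of its steps. If the sequence is consistent for the sampler, then compactness applied to $(x_i,w_i)$ extends $W$ to a stationary process $(X_i,W_i)$ with

$$X_i=\phi(X_{i-1},W_i),\qquad X_i\sim p. \qquad [1]$$

These facts hold equally for triangular arrays of inputs, and so do *Theorems 1*, *2*, and *5* below.

**Matrix Identities.** The Amitsur–Levitzki theorem (3) states that any real $r\times r$ matrices $A_1,\dots,A_{2r}$ satisfy

$$\sum_{\pi}\operatorname{sgn}(\pi)\,A_{\pi(1)}\cdots A_{\pi(2r)}=0, \qquad [2]$$

where $\pi$ runs over all permutations of $1,\dots,2r$.

## A Matrix Criterion

*Definition 3 (MUD):* The sequence $(w_i)$ is matrix uniformly distributed of order $r$, or MUD($r$), if

$$\lim_{n\to\infty}\frac1n\sum_{i=1}^n g(w_i)\,M(w_{i+1})\cdots M(w_{i+k})=0 \qquad [3]$$

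for every $k\ge0$, every continuous $g:I\to\mathbb R$ with $\int g=0$, and every continuous $M:I\to\mathbb R^{r\times r}$.

The same function $M$ appears in every factor. Thus MUD(1) says that each input is asymptotically uniform and independent of the *unordered* list of its next $k$ successors. A CUD sequence is MUD($r$) for all $r$. Padding with zeros shows that MUD($r+1$) implies MUD($r$).

Equivalently, a sequence is MUD($r$) when every limit process has $W_0$ uniform and satisfies

$$E\,[\,g(W_0)M(W_1)\cdots M(W_k)\,]=0. \qquad [4]$$

Given uniform marginals, bounded approximation in $L^1$ shows that it makes no difference whether Eq. **4** is required for continuous functions, dyadic step functions, or all bounded measurable functions. Each entry of $M-\int M$ can serve as $g$, so induction gives

$$E\,[\,M(W_1)\cdots M(W_k)\,]=\Big(\int M\Big)^k. \qquad [5]$$

The criterion is linked to Markov chains by the telescoping identity

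$$pT(W_1)\cdots T(W_k)-p=\sum_{j=1}^k\big(pT(W_j)-p\big)\,T(W_{j+1})\cdots T(W_k). \qquad [6]$$

## Consistency

**Theorem 1.** *A sequence is consistent for every sampler with at most $K$ states and a home state if and only if it is MUD($K-1$). A sequence that is MUD($3K$) is $K$-consistent, with no home state required.*

The difficulty is necessity. A sampler has a matrix of zeros and ones, whereas Eq. **4** involves arbitrary matrices. We get around this by extracting auxiliary randomness from the low-order digits of the inputs.

Let $U=(U_0,U_1,\dots)$ be independent $U[0,1]$ variables, independent of $W$. For an integer $\ell\ge1$ and a point $w$ with first coordinate $u$, set

$$\zeta(w)=2^\ell u+U_{\lfloor 2^\ell u\rfloor}\bmod 1.$$

This function has two useful properties.

(a) For fixed $U$ and uniform $w$, the value $\zeta(w)$ is uniform and independent of the dyadic cube of side $2^{-\ell}$ containing $w$. Preimages of intervals are finite unions of boxes.

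(b) For finitely many fixed points, random $U$, and all large $\ell$, the values of $\zeta$ are uniform. They coincide at points with the same first coordinate and are otherwise independent.

To use (b) we must rule out ties.

**Lemma 1.** *Suppose that a sequence is consistent for every two-state sampler with a home state. Then in every limit process $W_0$ is uniform, and the first coordinates of the $W_i$ are almost surely distinct.*

*Proof:* The samplers $\phi(x,w)=1_{w\in R}$, for boxes $R$ with $0<\mathrm{Vol}(R)<1$, show that $W_0$ is uniform.

Fix $s\in(0,1)$, $\ell$, and $U$. On the states $\pm1$, let $\phi(x,w)=-x$ if $\zeta(w)<s$, and let $\phi(x,w)=1$ otherwise. By (a) the stationary mean is $(1-s)/(1+s)$. Take $X$ from Eq. **1**, and let $\kappa$ be the least $k\ge0$ with $\zeta(W_{-k})\ge s$.

If $\kappa<\infty$, then $X_0=(-1)^\kappa$. The event $\{\kappa=\infty\}$ is contained in the corresponding event at time $-1$ and has the same probability, so the two agree almost surely. On this event $X_0=-X_{-1}$, and stationarity gives $E[X_0;\kappa=\infty]=0$. Hence

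$$E[(-1)^\kappa;\kappa<\infty]=(1-s)\sum_{j\ge0}(-s)^j. \qquad [7]$$

Now read the first coordinates of $W_0,W_{-1},\dots$ in that order. Let $0=k_0<k_1<\cdots$ be the lags at which a new value appears, with $k_j=\infty$ if there are at most $j$ values. Given $W$, with $U$ random, (b) shows that $\Pr(\kappa=k_j\mid W)\to(1-s)s^j$ as $\ell\to\infty$ for each finite $k_j$. If there are infinitely many values, then these limits sum to one. If there are finitely many, then the formula is exact for large $\ell$, and $\kappa$ has no other finite value. In both cases the conditional law of $\kappa$ converges in total variation.

Averaging Eq. **7** over $U$ and letting $\ell\to\infty$ therefore yields

$$\sum_{j\ge0}s^jE[(-1)^{k_j};k_j<\infty]=\sum_{j\ge0}(-s)^j,\qquad 0<s<1.$$

Comparing coefficients, almost surely every $k_j$ is finite and $k_j\equiv j\pmod 2$. By stationarity the same is true when we read backward from time $-1$.

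Suppose that $W_0$ and $W_{-h}$ have the same first coordinate for some $h\ge1$, and choose $j$ with $k_j>h$. Reading from time $-1$, the value at time $-k_j$ is still new and is still preceded by exactly $j$ distinct values. Its lag is now $k_j-1$, which has the wrong parity. So ties have probability zero. □

**Lemma 2.** *Suppose that a sequence is consistent for every sampler with at most $K$ states and a home state. Let $T$ be a dyadic step function whose values are $K\times K$ stochastic matrices with all entries at least $\eta>0$, and let $p$ be stationary for $\int T$. Then every limit process satisfies $E[pT(W_1)\cdots T(W_k)]\to p$ as $k\to\infty$.*

*Proof:* Take $\ell$ so large that $T$ is constant on dyadic cubes of side $2^{-\ell}$. Let $\phi(x,w)$ be the least $y$ with $\zeta(w)<T(w)_{x1}+\dots+T(w)_{xy}$, and let $T^U$ be the matrix of this sampler. By (a), its transition matrix is $\int T$ for every $U$. Whenever $\zeta(w)<\eta$ it moves to state 1, which is therefore a home state. Eq. **1** gives

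$$\big\|p-E[pT^U(W_1)\cdots T^U(W_k)]\big\|_1\le2\Pr\big(\zeta(W_j)\ge\eta\text{ for }1\le j\le k\big).$$

Average over $U$. By *Lemma 1* and (b), for almost every $W$ and all large $\ell$, the $k$ values $\zeta(W_j)$ are independent and uniform. The matrices $T^U(W_j)$ are then independent with means $T(W_j)$. Letting $\ell\to\infty$ gives $\|p-E[pT(W_1)\cdots T(W_k)]\|_1\le2(1-\eta)^k$. □

*Proof of Theorem 1:* For necessity, let $g$ and $M$ be dyadic step functions, with $\int g=0$ and $M$ of order $K-1$. Let $p$ be uniform, let $\mathbf 1$ be a column of ones, and let the rows of $B$ be an orthonormal basis of $\mathcal Z$. For a row vector $c\in\mathbb R^{K-1}$ put

$$T(w)=\mathbf 1p+\lambda g(w)\,\mathbf 1cB+\lambda B^{\mathsf T}M(w)B. \qquad [8]$$

For small $\lambda>0$ this matrix is stochastic with entries at least $1/(2K)$, and $p$ is stationary for $\int T$. Also $pT-p=\lambda g\,cB$ and $BT=\lambda MB$. By *Lemma 2* and Eq. **6**,

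$$\sum_{k\ge0}\lambda^{k+1}\,c\,E[g(W_0)M(W_1)\cdots M(W_k)]\,B=0$$

for all small $\lambda>0$. Every coefficient vanishes, and $c$ is arbitrary, so Eq. **4** holds.

For sufficiency, let $T$ be the matrix of a sampler with home box $\mathcal B$. The function $pT-p$ takes values in $\mathcal Z$ and has integral zero. Apply Eq. **4** with $M$ the restriction of $T$ to $\mathcal Z$. Each term on the right of Eq. **6** then has mean zero, so $E[pT(W_1)\cdots T(W_k)]=p$.

The indicator vector of $x_{i+k}$ equals $pT(w_{i+1})\cdots T(w_{i+k})$ unless all $k$ inputs miss $\mathcal B$. By Eq. **5** with the scalar $M=1-1_{\mathcal B}$, such misses have limiting frequency $(1-\mathrm{Vol}(\mathcal B))^k$. Letting $k\to\infty$ proves consistency.

For the last assertion, take any sampler with at most $K$ states and a function $f$ with mean zero under $p$. Let $S_x=f(x_1)+\dots+f(x_k)$ for the path started at $x$, regarded as a function of $k$ inputs. With $D=\operatorname{diag}(f)$, put

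$$M=\begin{pmatrix}T&TD&TD^2/2\\0&T&TD\\0&0&T\end{pmatrix}.$$

The upper right block of $M(w_1)\cdots M(w_k)$ is the coefficient of $z^2$ in $T(w_1)e^{zD}\cdots T(w_k)e^{zD}$. Its row $x$ sums to $S_x^2/2$. By Eq. **5**, $E S_x^2$ has the same value in every limit process as under independent inputs, and that value is $o(k^2)$ by the ergodic theorem. Averaging over windows gives

$$\limsup_{n\to\infty}\Big|\frac1n\sum_{i=1}^nf(x_i)\Big|\le\frac1k\Big(\sum_xES_x^2\Big)^{1/2},$$

and the right side tends to zero as $k\to\infty$. □

## Forced Equidistribution

**Theorem 2.** *If a sequence is MUD($K-1$), and in particular if it is $K$-consistent, then it is $(2K-2)$-distributed and every set of $K$ lags is equidistributed.*

*Proof:* Put $r=K-1$. Let $E_1,\dots,E_{2r-1}$ be the matrix units $e_{11},e_{12},e_{22},e_{23},\dots,e_{rr}$. For $k\le2r-1$, the first $k$ of them have a nonzero product in this order and in no other. Take $M=\sum_{j\le k}\lambda_jf_jE_j$ with continuous functions $f_j$. The coefficient of $\lambda_1\cdots\lambda_k$ in Eq. **4** gives

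$$E[g(W_0)f_1(W_1)\cdots f_k(W_k)]=0.$$

So $W_0$ is independent of $(W_1,\dots,W_{2r-1})$. By stationarity, any $2r$ consecutive terms are independent and uniform.

Next let $0=i_0<i_1<\dots<i_r$. Take $M_{jj}=t_j$ and $M_{j,j+1}=f_j$ for $j<r$, take $M_{rr}=1+\lambda f_r$, and set the other entries to zero. In entry $(1,r)$ of Eq. **4**, with $k\ge i_{r-1}$, the coefficient of $\lambda\prod_{j<r}t_j^{\,i_j-i_{j-1}-1}$ is

$$E\Big[g(W_0)\prod_{1\le j<r}f_j(W_{i_j})\sum_{i_{r-1}<i\le k}f_r(W_i)\Big]=0.$$

Subtracting the case $k=i_r-1$ from the case $k=i_r$ shows that $W_0$ is independent of $(W_{i_1},\dots,W_{i_r})$. Stationarity and induction on $r$ finish the proof. □

To show that both numbers are sharp, we build sequences from blocks. Call a probability density $\nu$ on $I^L$ *$K$-invisible* if the following holds for every sampler with at most $K$ states: for each $j\le L$, the product of the matrices $T(w)$ over the first $j$ inputs of the block has mean $P^j$ under $\nu$.

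Say that a sequence *follows* $\nu$ if, for every $q$, its nonoverlapping groups of $qL$ inputs have limiting distribution $\nu^{\otimes q}$. Almost every concatenation of independent draws from $\nu$ does so.

**Lemma 3.** *A sequence that follows a $K$-invisible density is $K$-consistent.*

*Proof:* Let $f$ have mean zero under $p$. Because $p$ is the only stationary distribution, $f=h-Ph$ for some $h$. For a block drawn from $\nu$ and any starting state,

$$f(x_0)+\dots+f(x_{L-1})+h(x_L)-h(x_0)$$

has mean zero. Over $q$ independent blocks, the sum $S_x$ of $f$ along the path from $x$ is therefore a martingale with $q$ bounded increments, plus a bounded term. So $E\max_x|S_x|=O(q^{1/2})$.

The function $\max_x|S_x|$ is bounded and continuous almost everywhere. Splitting the actual path into groups of $qL$ steps gives $\limsup_n|n^{-1}\sum_{i\le n}f(x_i)|=O(q^{-1/2})$ for every $q$. □

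**Theorem 3.** *For every $d\ge1$ and $K\ge2$ there is a $K$-consistent sequence that is not $(2K-1)$-distributed. There is also a $K$-consistent sequence with a set of $K+1$ lags that is not equidistributed. Both failures occur in the first coordinates.*

*Proof:* Let $\varepsilon(w)=1$ if the first coordinate $u$ of $w$ is below $1/2$, and let $\varepsilon(w)=-1$ otherwise. For a sampler with at most $K$ states put $G=\int\varepsilon T$. The rows of $G$ lie in $\mathcal Z$.

For the first claim let $r=K-1$ and $L=2r+1$, and index a block as $w_0,\dots,w_{2r}$. Let $\sigma$ be the sign of the permutation that sorts the values $2u\bmod1$ of $w_1,\dots,w_{2r}$. Put

$$F=\sigma\,\varepsilon(w_0)\varepsilon(w_1)\cdots\varepsilon(w_{2r}),\qquad \nu=1+F.$$

Thus one leading bit per block is determined by the rest of the block. Replacing $u$ by $u+1/2\bmod1$ in any one argument reverses the sign of $F$. So $\nu$ is a density under which every proper subset of the block is independent and uniform, and only the full product needs checking.

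That product differs in mean from $P^L$ by

$$G\int\sigma\,\varepsilon(w_1)\cdots\varepsilon(w_{2r})\,T(w_1)\cdots T(w_{2r})\,dw_1\cdots dw_{2r}.$$

The scalar factor is antisymmetric in $w_1,\dots,w_{2r}$, so we may replace the matrix product by its signed average over all orderings. By Eq. **2**, that average vanishes on $\mathcal Z$, which has dimension at most $r$. Hence $\nu$ is $K$-invisible.

Take a sequence that follows $\nu$. It is $K$-consistent by *Lemma 3*. The function $F$ averages to 1 over windows aligned with a block and to 0 at every other offset. Its overall average is $1/L$, although $\int F=0$.

For the second claim let $L=1+K(K+1)/2$, and index a block as $w_0,\dots,w_{L-1}$. For each permutation $\pi$ of $1,\dots,K$ put

$$F_\pi=\varepsilon(w_0)\prod_{j=1}^K\varepsilon(w_{\pi(1)+\dots+\pi(j)}),\qquad \nu=1+\frac1{K!}\sum_\pi\operatorname{sgn}(\pi)F_\pi. \qquad [9]$$

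Then $\nu$ is a density. Each $F_\pi$ involves both ends of the block, so proper prefixes and suffixes are uniform. The full product differs in mean from $P^L$ by

$$\frac1{K!}\sum_\pi\operatorname{sgn}(\pi)\,GP^{\pi(1)-1}GP^{\pi(2)-1}\cdots GP^{\pi(K)-1}G.$$

This is an alternating multilinear function of the restrictions of $P^0,\dots,P^{K-1}$ to $\mathcal Z$. They are linearly dependent by the Cayley–Hamilton theorem, so the sum is zero and $\nu$ is $K$-invisible.

The $F_\pi$ are orthonormal. Along a sequence that follows $\nu$, the function $F_{\mathrm{id}}$ therefore averages to $1/(L\,K!)$. It involves $K+1$ lags and has integral zero. □

By *Theorem 2*, the first of these sequences is not $(K+1)$-consistent. Each additional state thus imposes a strictly stronger condition.

In high dimensions the failure can be far more severe. Let $N_\ell(m)$ be the number of half-open dyadic cubes of side $2^{-\ell}$ in $I^m$ that contain at least one window $(w_{i+1},\dots,w_{i+m})$. A CUD sequence has $N_\ell(m)=2^{\ell dm}$.

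**Theorem 4.** *For every $d$ and $K$ there is a $K$-consistent sequence of zero entropy, in the sense that $m^{-1}\log N_\ell(m)\to0$ as $m\to\infty$ for every $\ell$.*

*Proof:* Put $r=3K$. Call a distribution on $I^L$ *exact* if

$$E[M'(w_i)M(w_{i+1})\cdots M(w_j)]=\Big(\int M'\Big)\Big(\int M\Big)^{j-i}$$

for all $1\le i\le j\le L$ and all bounded measurable $M,M':I\to\mathbb R^{r\times r}$. Concatenating independent exact blocks preserves exactness.

We construct exact distributions $\nu_\ell$ on $I^{L_\ell}$, each a mixture of the uniform distributions on $C_\ell$ dyadic cubes of side $2^{-\ell}$. Let $\nu_0$ be uniform on $I$. Given $\nu_{\ell-1}$, concatenate independent copies to a total length $L$. The result is an exact mixture of uniform distributions on cubes $Q_{a_1}\times\dots\times Q_{a_L}$, where $Q_1,\dots,Q_b$ are the $b=2^{d\ell}$ dyadic subcubes of $I$.

On one such cube the expectation above is $A'_{a_i}A_{a_{i+1}}\cdots A_{a_j}$, where $A_a$ and $A'_a$ are the averages of $M$ and $M'$ over $Q_a$. Regard their entries as $2br^2$ indeterminates. The list of these products over all $i\le j$ is a vector of polynomials, lying in a real space of dimension at most

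$$J=L^2r^2(L+1)^{2br^2}.$$

By Carathéodory's theorem, some mixture of at most $J+1$ of the same cubes has the same mean vector, and so it is exact. This mixture is $\nu_\ell$. Because $J$ is polynomial in $L$, we can choose $L=L_\ell$ with $\log C_\ell\le L_\ell/\ell$.

Now concatenate independent blocks from $\nu_0$, then from $\nu_1$, and so on. Advance slowly enough that the $q$th block has length at most $q^{1/4}$. The summands in Eq. **3** are bounded and have mean zero. Among the first $n$, each is independent of all but $O(n^{1/4})$ others. Their average has entrywise variance $O(n^{-3/4})$, so it tends to zero almost surely along the squares, and then along all $n$ by boundedness. A countable dense set of pairs $(g,M)$ shows that the sequence is almost surely MUD($3K$). By *Theorem 1* it is $K$-consistent.

Finally, fix $j\ge\max(\ell,1)$. After a finite prefix, the sequence is a concatenation of blocks of length $L_j$, each lying in one of the $C_j$ cubes of $\nu_j$. Hence $N_\ell(m)\le O(1)+L_jC_j^{\,m/L_j+2}$, and $\limsup_m m^{-1}\log N_\ell(m)\le1/j$. □

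## Metropolis–Hastings Samplers

The samplers of ref. 1 have a special form. Let $d\ge2$ and write $w_i=(v_i,t_i)$ with $t_i\in[0,1]$. A state $y$ is proposed as a function of the current state $x$ and of $v_i$. It is accepted when

$$t_i\le\min\Big(1,\frac{p(y)q(y\to x)}{p(x)q(x\to y)}\Big),$$

where $q$ denotes the proposal probabilities. These chains are reversible, so they might demand less of their inputs. For the proposal variables they do not.

**Theorem 5.** *Let $d\ge2$, and suppose that a sequence is consistent for every Metropolis–Hastings sampler with at most $K$ states. Then $(v_i)$ is MUD($K-1$), and $(w_i)$ is $(K-1)$-distributed.*

*Proof:* Apply the necessity argument of *Theorem 1* to $(v_i)$. A reversible sampler whose off-diagonal transition probabilities are positive is a Metropolis–Hastings sampler that always accepts. This covers the two-state samplers of *Lemma 1*. It also covers the samplers built from Eq. **8** when $\int M$ is symmetric, because $\int T$ is then symmetric.

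So Eq. **4** holds for step functions $M$ with symmetric integral. It is preserved when $M$ is conjugated by a constant matrix, so it holds whenever $\int M$ has distinct real eigenvalues. Those $M$ form a nonempty open subset of the step functions on a given dyadic grid. Eq. **4** is polynomial in $M$, so it holds for all $M$.

For the second claim, put $m=K-1$ and fix a limit process $W$. Choose boxes $B_j=R_j\times[0,a_j]$ for $1\le j\le m$, where $R_j$ is a dyadic cube and $a_j\in(0,1)$ is not an atom of the last coordinate of $W_0$. Take $\ell$ large, and call a step *marked* if $\zeta(w)<s$.

Use the states $0,\dots,m$. From $x<m$, propose $x+1$ if the step is marked and $v\in R_{x+1}$. In all other cases, including $x=m$, propose $\max(x-1,0)$. Define the target by

$$\frac{p(j)}{p(j-1)}=a_j\,\frac{q(j-1\to j)}{q(j\to j-1)}.$$

An upward move to $j$ is accepted when $t\le a_j$, and downward moves are always accepted. By (a), $p$ does not depend on $\ell$ or $U$, and

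$$p(m)=s^m\prod_{j=1}^m\mathrm{Vol}(B_j)+O(s^{m+1}).$$

The process $W$ almost surely avoids the discontinuities of this sampler, so Eq. **1** applies.

Suppose that at most $m$ of the $3m$ steps ending at time $m$ are marked. Unmarked steps lower every positive state, and marked steps raise the state by at most one, so the path visits 0 in this window. To end at state $m$ it must then spend $m$ marks on upward moves and make no downward move. Consequently $X_m=m$ exactly when the last $m$ steps are marked and $W_j\in B_j$ for $1\le j\le m$.

Average over $U$ and let $\ell\to\infty$. By *Lemma 1* applied to $(v_i)$, and by (b), the marks become independent of one another and of $W$, each with probability $s$. Thus

$$p(m)=s^m\Pr(W_1\in B_1,\dots,W_m\in B_m)+O(s^{m+1}).$$

Letting $s\to0$ identifies this probability as $\prod_j\mathrm{Vol}(B_j)$. These boxes determine the distribution. □

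The examples of *Theorem 3* fail in the first coordinate, which is a proposal variable. So the numbers $2K-2$ and $K$ are exact for Metropolis–Hastings proposals. Letting $K\to\infty$ in *Theorem 5* also shows that the converse of ref. 1 holds for each fixed $d\ge2$.

Our counterexamples rely on cancellation between different orderings of the inputs. Congruential generators allow no such cancellation. Let $N\to\infty$ through primes, let $a=a_N$ be a primitive root modulo $N$, and let $\Delta_N\in I$ be any rotation. The whole-period scheme of ref. 1 uses each of the inputs

$$\frac zN(1,a,\dots,a^{d-1})+\Delta_N\bmod1,\qquad z=0,\dots,N-1,$$

once. Except at $d+1$ places or fewer, $z$ is followed by $a^dz\bmod N$.

**Theorem 6.** *Let $d\ge2$. If this triangular array is consistent for every two-state Metropolis–Hastings sampler, then it is CUD, and hence it is $K$-consistent for every $K$.*

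*Proof:* Suppose that the array is not CUD. By Weyl's criterion, some nonzero $h\in\mathbb Z[x]$ has $h(a_N)\equiv0\pmod N$ for infinitely many $N$. The product of $h(\xi x)$ over the $d$th roots of unity $\xi$ is a nonzero multiple of $h$ in $\mathbb Z[x]$, and it is a polynomial in $x^d$. After removing a power of $x^d$, we obtain integers $H_0\ne0,H_1,\dots,H_k$ with $\sum_jH_ja_N^{dj}\equiv0\pmod N$ for those $N$.

Pass to a subsequence along which there is a limit process and the first coordinate of $\Delta_N$ tends to some $\delta$. Write $Y_i$ for the first coordinate of $W_i$, and put $e(y)=\exp(2\pi\sqrt{-1}\,y)$. Summing over $z$ shows that, for any integers $n_0,\dots,n_k$,

$$E\,e\Big(\sum_jn_jY_j\Big)=e\Big(\delta\sum_jn_j\Big)\,\chi(n_0,\dots,n_k),$$

where $\chi\in\{0,1\}$ and $\chi(H_0,\dots,H_k)=1$.

By *Theorem 5*, $Y$ satisfies Eq. **4** for real scalar trigonometric polynomials. The identity is polynomial in their coefficients, so it also holds for complex ones. Take $g(y)=e(H_0y)$ and $M(y)=\sum_n\lambda_ne(ny)$, summed over the distinct values among $H_1,\dots,H_k$. The coefficient of $\lambda_{H_1}\cdots\lambda_{H_k}$ in Eq. **4** is

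$$e\Big(\delta\sum_jH_j\Big)\sum\chi(H_0,n_1,\dots,n_k),$$

where the last sum runs over the distinct rearrangements of $(H_1,\dots,H_k)$. That sum is at least one, which is a contradiction. A CUD array is $K$-consistent by *Theorem 1*; for Metropolis–Hastings samplers this last step is theorem 2 of ref. 4. □

## Illustration

For $K=2$ and $d=1$, Eq. **9** has a simple description. Cut any CUD stream into blocks of four numbers and look at their leading bits. If the two middle bits differ, arrange the middle numbers in increasing order when the outer bits agree, and in decreasing order otherwise. The result follows the density in Eq. **9**, so every two-state sampler remains consistent.

Now drive a random walk on $\{-1,0,1\}$ that steps up on bit 1, steps down on bit 0, and stays put rather than leave the set. Its stationary mean is zero. Table 1 shows the effect of the rearrangement.

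**Table 1. End state of a block, for starting states $-1,0,1$**

| Original bits | End states | Rearranged bits | End states |
|---|---|---|---|
| 0100 | $-1,-1,-1$ | 0010 | $-1,-1,-1$ |
| 1101 | $1,1,1$ | 1011 | $1,1,1$ |
| 0011 | $1,1,1$ | 0101 | $0,0,1$ |
| 1010 | $-1,0,0$ | 1100 | $-1,-1,-1$ |

Let $f(x)=x$ and $h(x)=3x^2-2$, so that $Pf=f/2$ and $Ph=-h/2$. By the table, a block has transition matrix $P^4+D/16$, where $Df=(h-4)/3$ and $Dh=3f$. The stationary means at block boundaries therefore satisfy $15\bar f=(\bar h-4)/3$ and $15\bar h=3\bar f$, which gives $\bar f=-5/56$.

The first three inputs of a block are independent and uniform, and the walk forgets its past at every 00 or 11. Hence

$$\frac1n\sum_{i=1}^nx_i\to-\frac5{56}\cdot\frac{1+\frac12+\frac14+\frac18}{4}=-\frac{75}{1792}\approx-0.042.$$

## Conclusions

For a fixed number of states and of variables per step, complete uniform distribution is far from necessary. Consistency for $K$-state samplers forces equidistribution of exactly $2K-2$ consecutive inputs and of exactly $K$ inputs at arbitrary lags, and it forces no positive entropy. The congruential scheme of ref. 1 cannot use this freedom, because any failure of the CUD property already biases a two-state sampler.

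These results concern consistency and give no rate of convergence. Two questions are left open. We do not know whether MUD($K-1$) suffices for $K$-state samplers without a home state, where our proof uses MUD($3K$). For Metropolis–Hastings samplers, the forced number of consecutive inputs with the acceptance variables included lies between $K-1$ and $2K-2$, and we have not determined it.

1. Owen, A. B. & Tribble, S. D. (2005) *Proc. Natl. Acad. Sci. USA* **102,** 8844–8849.
2. Chentsov, N. N. (1967) *USSR Comput. Math. Math. Phys.* **7,** 218–233.
3. Amitsur, A. S. & Levitzki, J. (1950) *Proc. Am. Math. Soc.* **1,** 449–463.
4. Tribble, S. D. & Owen, A. B. (2008) *Electron. J. Stat.* **2,** 634–660.
5. Chen, S., Dick, J. & Owen, A. B. (2011) *Ann. Stat.* **39,** 673–701.
6. Dick, J., Rudolf, D. & Zhu, H. (2016) *Ann. Appl. Probab.* **26,** 3178–3205.
7. Owen, A. B. (2026) *Randomized Quasi-Monte Carlo Integration*, arXiv:2608.17143.
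8. Agafonov, V. N. (1968) *Soviet Math. Dokl.* **9,** 324–325.
9. Schnorr, C. P. & Stimm, H. (1972) *Acta Informatica* **1,** 345–359.
10. Berg, T., Ordentlich, O. & Shayevitz, O. (2022) *On the Memory Complexity of Uniformity Testing*, arXiv:2206.09395.
11. Drensky, V. & Formanek, E. (2004) *Polynomial Identity Rings* (Birkhäuser, Basel).
12. Bogdanov, A. & Wee, H. (2005) in *Proceedings of the 20th IEEE Conference on Computational Complexity*, pp. 92–99.
13. Tchakaloff, V. (1957) *Bull. Sci. Math.* **81,** 123–134.
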